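\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}

\title{The Brenier Map from a Log-Concave Measure Is Nearly Optimal for Every Wasserstein Distance of Finite Order $q \geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ have a log-concave density on $\R^n$ and let $2 \leq q < \infty$. We prove that the quadratic optimal transport map $T$ from $\mu$ to any probability measure $\nu$ with finite $q$-th moment satisfies $\|T - \id\|_{L^q(\mu)} \leq C_q W_q(\mu,\nu)$, where $C_q$ depends only on $q$. When both measures are log-concave with bounded covariance, on $\R^n$ or on $\Z$, we also bound $W_q$ in terms of $W_p$, $1 \leq p \leq q$, with the optimal power, no logarithmic factor and no dependence on the dimension. This answers a question of Marsiglietti and Pandey.
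\end{abstract}

\section{Introduction}

Many of the standard inequalities between statistical distances can be reversed under a convexity assumption. This was shown for log-concave measures on $\R^n$ by Meckes and Meckes \cite{MM} (see also \cite{CG}), and for $s$-concave measures and log-concave measures on $\Z$ by Marsiglietti and Pandey \cite{MP21}, \cite{MP23}. For Wasserstein distances, the reversals in \cite{MM} and \cite{MP23} come from tail bounds on the two marginals. They use no property of optimal couplings, and they lose a logarithm and, on $\R^n$, a power of the dimension.

The purpose of this article is to compare transport problems of different orders without these losses, both through their optimal couplings and through their values. A probability measure on $\R^n$ will be called log-concave if it has a density $e^{-V}$ with $V \colon \R^n \to (-\infty,+\infty]$ convex. A probability measure on $\Z$ is log-concave if its support is an interval of integers and its mass function satisfies $f(k)^2 \geq f(k-1)f(k+1)$ for all $k$.

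We work with the following objects (see \cite{Vil}, \cite{BGL} for background). Throughout, $|\cdot|$ is the Euclidean norm and $r' = r/(r-1)$.

\begin{enumerate}

\item For $1 \leq q < \infty$, the Wasserstein distance of order $q$ is
$$ W_q(\mu,\nu) = \inf \E[|X-Y|^q]^{1/q}, $$
the infimum being over all couplings $(X,Y)$ of $\mu$ and $\nu$.

\item If $\mu$ has a density and $\mu,\nu$ have finite second moments, the optimal coupling for $W_2$ is unique and has the form $(X,T(X))$, where $T$ is the gradient of a convex function \cite{Bre}. One calls $T$ the Brenier map from $\mu$ to $\nu$.

\item If $\mu$ has a density, $\psi(\mu)$ denotes the best constant in Cheeger's inequality
$$ \inf_{c \in \R} \int |g-c| \, d\mu \leq \psi(\mu) \int |\nabla g| \, d\mu. $$
The infimum is attained at a median $m$ of $g$. Applying the inequality to $\mathrm{sgn}(g-m)|g-m|^r$ gives
\begin{equation}\label{cheeger}
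\inf_{c \in \R} \|g-c\|_{L^r(\mu)} \leq r \, \psi(\mu) \|\nabla g\|_{L^r(\mu)}, \qquad r \geq 1.
\end{equation}

\end{enumerate}

Two inequalities hold in general: for $p \leq q$,
\begin{equation}\label{trivial}
W_p(\mu,\nu) \leq W_q(\mu,\nu) \leq \|T - \id\|_{L^q(\mu)}.
\end{equation}
On the line the second one is an equality, because the monotone coupling is optimal for all orders at once. Already in the plane, the ratio of its two sides can be arbitrarily large for each $q > 2$ (Remark \ref{circle}). Our main result, Theorem \ref{main}, is that log-concavity of the source alone restores the one-dimensional picture up to a constant. If $\mu$ is log-concave on $\R^n$, $2 \leq q < \infty$, and $\nu$ is any probability measure with finite $q$-th moment, discrete or not, then
\begin{equation}\label{intro-main}
\|T - \id\|_{L^q(\mu)} \leq C_q \, W_q(\mu,\nu).
\end{equation}
The constant depends only on $q$, and no normalization of $\mu$ is needed. We do not treat the range $1 < q < 2$.

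To our knowledge \eqref{intro-main} is new. Its linearization at $\nu = \mu$ is the $L^q$ bound for the Helmholtz projection, which follows from Bakry's theorem on Riesz transforms \cite{Bak} and is an ingredient of our proof. Thus \eqref{intro-main} is a Calder\'on--Zygmund estimate for the nonlinear problem. Among earlier bounds on the displacement, Bouchitt\'e, Jimenez and Rajesh \cite{BJR} proved $\|T-\id\|_{\infty}^{n+2} \leq C W_2^2$ on a bounded convex domain, with $C$ depending on the domain and on a lower bound for the density of $\mu$ (see \cite{DP} for recent developments). The comparison of $T$ with the solution of a Poisson equation is central to the work of Ambrosio, Stra and Trevisan \cite{AST} on matching, and to the regularity theory of Goldman, Huesmann and Otto \cite{GO}, \cite{GHO}. Those works concern a fixed dimension and measures close to a uniform one. We borrow this comparison, and we borrow from Caffarelli and Peral \cite{CP} the strategy of deducing $L^q$ bounds from an inequality between level sets. The usual covering arguments depend on the dimension, so we replace them by Gaussian smoothing and a truncation of the Kantorovich potential.

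As for the first inequality in \eqref{trivial}, it was shown in \cite[Proposition 5]{MM} that isotropic log-concave measures on $\R^n$ satisfy
$$ W_q^q \leq C \max \left\{ \sqrt{n}, \, \log \frac{(c \max\{q,\sqrt n\})^q}{W_p^p} \right\}^{q-p} W_p^p. $$
For centered log-concave measures on $\Z$ with bounded first absolute moment, \cite[Theorem 3.5]{MP23} gives $W_q \leq C W_p^{p/q} \log^{1-p/q}(1/W_p)$ when $W_p$ is small. Marsiglietti and Pandey ask, in both settings, whether the logarithm can be removed and whether the power $p/q$ can be improved \cite[Remark 3.7]{MP23}. In Theorem \ref{reverse} we prove that two log-concave measures satisfy
\begin{equation}\label{intro-reverse}
W_q \leq C \max \left\{ W_p, \, (q\sigma)^{1-p/q} \, W_p^{p/q} \right\}, \qquad 1 \leq p \leq q < \infty,
\end{equation}
with $C$ universal. On $\R^n$, $\sigma^2$ is a bound on the operator norms of the two covariance matrices. On $\Z$, $\sigma - 1$ is a bound on the first absolute central moments. The power $p/q$ is optimal in both settings. To express \eqref{intro-reverse} through covariances on $\R^n$, we use the recent solution of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}, \cite{SZ}. The proof of \eqref{intro-main} does not use it.

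Section \ref{prelim} collects dimension-free estimates for log-concave measures. Section \ref{results} contains the two theorems and their proofs.

\section{Preliminaries}\label{prelim}

In this section and in Lemmas \ref{decomposition} and \ref{level}, $b \geq 2$ is a fixed exponent and $C$ denotes a constant depending only on $b$, which may change from line to line. We write $\|\cdot\|_r$ when the underlying measure is clear. The class $C_b^{\infty}$ consists of the smooth functions that are bounded together with all their derivatives.

Call a log-concave measure $\rho = e^{-U}dx$ \emph{regular} if $U$ is smooth on $\R^n$ and its derivatives of order at least two are bounded. For such a measure, let $\cH(\rho)$ be the Sobolev space of functions $f \in L^2(\rho)$ with $\nabla f \in L^2(\rho)$, and put
$$ \cE_{\rho}(f,g) = \int \nabla f \cdot \nabla g \, d\rho, \qquad L = \Delta - \nabla U \cdot \nabla, \qquad P_t = e^{tL}, $$
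$$ \Gamma_2(g) = \|\nabla^2 g\|_{HS}^2 + \nabla^2 U \, \nabla g \cdot \nabla g. $$
We use the following standard facts (see \cite{BGL}). The space $C_c^{\infty}$ is dense in $\cH(\rho)$. Since $\rho$ satisfies some Poincar\'e inequality, the gradients of elements of $\cH(\rho)$ form a closed subspace of $L^2(\rho;\R^n)$. The semigroup $P_t$ is symmetric for the scalar product of $L^2(\rho)$ and for $\cE_\rho$. Since the drift $\nabla U$ has bounded derivatives, $P_t$ preserves $C_b^{\infty}$, with bounds that are locally uniform in $t$. This justifies the differentiations and integrations by parts below.

We begin with the form of Bakry's theorem that we need.

\begin{lemma}\label{riesz}
Let $\rho$ be regular and let $\Lambda$ be a linear functional on $C_b^{\infty}$ such that $|\Lambda(g)| \leq N \|\nabla g\|_{b'}$. Then there is $u \in \cH(\rho)$, unique up to an additive constant, such that $\Lambda = \cE_\rho(u,\cdot)$. It satisfies $\|\nabla u\|_b \leq CN$.
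\end{lemma}

\begin{proof}
Bakry's theorem \cite{Bak} states that for smooth convex $U$ and $1<r<\infty$, the Riesz transform $\mathcal{R} = \nabla (-L)^{-1/2}$, defined on functions of mean zero, is bounded on $L^r(\rho)$ by a constant depending only on $r$ (see \cite{CD} for an explicit constant). In $L^2(\rho)$, $\mathcal{R}$ is an isometry onto the space of gradients. Hence the orthogonal projection onto that space is $\Pi = \mathcal{R}\mathcal{R}^*$, and $\|\Pi v\|_{b'} \leq C\|v\|_{b'}$ for every bounded vector field $v$.

Since $b' \leq 2$, we have $|\Lambda(g)| \leq N\|\nabla g\|_2$, which gives the existence and uniqueness of $u$. Given a bounded $v$, choose $g_j \in C_c^{\infty}$ with $\nabla g_j \to \Pi v$ in $L^2$, hence in $L^{b'}$. Then
$$ \int \nabla u \cdot v \, d\rho = \int \nabla u \cdot \Pi v \, d\rho = \lim_j \Lambda(g_j) \leq N\|\Pi v\|_{b'} \leq CN\|v\|_{b'}. \qedhere $$
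\end{proof}

The next lemma rests on a classical computation from Littlewood--Paley theory \cite{Ste}.

\begin{lemma}\label{square}
Let $\rho$ be regular, $1 < r \leq 2$ and $g \in C_b^{\infty}$. Then
\begin{equation}\label{square-eq}
\int_0^{\infty} \|\nabla P_t g\|_r^2 \, dt \leq \frac{\|g\|_r^2}{2(r-1)}, \qquad \int_0^{\infty} \|\Gamma_2(P_t g)^{1/2}\|_r^2 \, dt \leq \frac{\|\nabla g\|_r^2}{2(r-1)}.
\end{equation}
Moreover, for $f \in \cH(\rho)$ and $t > 0$,
\begin{equation}\label{pseudo}
\|f - P_t f\|_b \leq C\sqrt{t} \, \|\nabla f\|_b.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta > 0$. For the first inequality put $h = \eta + (P_tg)^2$ and $K = |\nabla P_t g|^2$. For the second put $h = \eta + |\nabla P_t g|^2$ and $K = \Gamma_2(P_t g)$. In both cases
$$ \partial_t h = Lh - 2K, \qquad |\nabla h|^2 \leq 4hK, $$
the second case by Bochner's formula and $\nabla^2 U \geq 0$. Therefore $I(t) = \int h^{r/2} d\rho$ satisfies
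$$ I' = \frac r2 \left(1 - \frac r2\right) \int h^{\frac r2-2}|\nabla h|^2 \, d\rho - r\int h^{\frac r2-1}K \, d\rho \leq -r(r-1) \int h^{\frac r2-1}K \, d\rho. $$
H\"older's inequality gives $\|K^{1/2}\|_r^2 \leq I^{2/r-1} \int h^{r/2-1}K \, d\rho$, so that $(I^{2/r})' \leq -2(r-1)\|K^{1/2}\|_r^2$. Integrating and letting $\eta \to 0$ proves \eqref{square-eq}. Finally, \eqref{pseudo} follows by duality from
$$ \int (f - P_tf) g \, d\rho = \int_0^t \cE_\rho(f,P_s g) \, ds \leq \|\nabla f\|_b \sqrt t \left( \int_0^t \|\nabla P_s g\|_{b'}^2 \, ds \right)^{1/2}. \qedhere $$
\end{proof}

The following consequence will handle second order error terms. Up to a function with exponentially small gradient, it bounds $M_1 w$ at a cost that is only linear in $k$.

\begin{lemma}\label{second-order}
Let $\rho$ be regular and put $M_t = \frac1t \int_0^t P_s \, ds$. Suppose that $w \in \cH(\rho)$ satisfies
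$$ |\cE_\rho(w,g)| \leq N \|\Gamma_2(g)^{1/2}\|_{b'}, \qquad g \in C_b^{\infty}. $$
Then for every integer $k \geq 1$,
$$ \|\nabla M_{2^k} w\|_b \leq C 2^{-k/2}N, \qquad \|M_1 w - M_{2^k}w\|_b \leq CkN.$$
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{square-eq},
$$ |\cE_\rho(M_t w,g)| \leq \frac1t \int_0^t |\cE_\rho(w,P_s g)| \, ds \leq \frac{CN}{\sqrt t} \|\nabla g\|_{b'}. $$
Lemma \ref{riesz} then gives $\|\nabla M_t w\|_b \leq CN/\sqrt t$. Since $M_t - M_{2t} = \frac12(I - P_t)M_t$, inequality \eqref{pseudo} yields $\|M_t w - M_{2t}w\|_b \leq CN$. Sum over $t = 1,2,4,\dots,2^{k-1}$.
\end{proof}

We turn to Gaussian smoothing. Let $X$ have a log-concave law $\mu$, let $G$ be an independent standard Gaussian vector, and let $\rho = e^{-U}dx$ be the law of $X+G$. Following Klartag and Putterman \cite{KP}, consider the two conditional expectations
\begin{equation}\label{QS}
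Qf(z) = \E[f(X) \mid X+G = z], \qquad Sg(x) = \E[g(x+G)].
\end{equation}
For every $r \geq 1$, both $Q \colon L^r(\mu) \to L^r(\rho)$ and $S \colon L^r(\rho) \to L^r(\mu)$ are contractions. The conditional law of $X$ is $\mu_z(dx) \propto e^{z \cdot x - |x|^2/2}\mu(dx)$, and differentiation in $z$ gives
\begin{equation}\label{cov}
\nabla Qf(z) = \Cov_{\mu_z}(f,x), \qquad \nabla^2 U(z) = I_n - \Cov(\mu_z).
\end{equation}
Since $\mu_z$ is more log-concave than the standard Gaussian measure, it satisfies the Poincar\'e inequality with constant $1$, and $\psi(\mu_z) \leq \sqrt{\pi/2}$ (see \cite{BL}, \cite{BGL}). By \eqref{cheeger}, its central moments are bounded uniformly in $z$. The derivatives of $U$ of order at least three are, up to sign, cumulants of $\mu_z$. Hence $\rho$ is regular, and by scaling so is the law of $X + sG$ for every $s > 0$.

The operator $Q$ does not commute with the gradient. The point of the next lemma is that the commutator is controlled by the curvature term in $\Gamma_2$.

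\begin{lemma}\label{Q}
Let $\mu$ be regular and $f \in \cH(\mu)$. Then $Qf \in \cH(\rho)$ and
\begin{equation}\label{Q-bounds}
\|\nabla Qf\|_{L^b(\rho)} \leq \|\nabla f\|_{L^b(\mu)}, \qquad \|f - SQf\|_{L^b(\mu)} \leq C\|\nabla f\|_{L^b(\mu)}.
\end{equation}
Moreover, with $\Gamma_2$ taken with respect to $\rho$, for all $g \in C_b^\infty$,
\begin{equation}\label{commutator}
\left| \int (\nabla Qf - Q\nabla f) \cdot \nabla g \, d\rho \right| \leq \|\nabla f\|_{L^b(\mu)} \|\Gamma_2(g)^{1/2}\|_{L^{b'}(\rho)}.
\end{equation}
\end{lemma}

\begin{proof}
The Poincar\'e inequality for $\mu_z$ and \eqref{cov} give $|\nabla Qf|^2 \leq Q|\nabla f|^2$. As $b \geq 2$, the first bound in \eqref{Q-bounds} follows. For the second, Jensen's inequality gives $\|f - SQf\|_b \leq \|f(X) - Qf(X+G)\|_b$, and it remains to condition on $X+G$ and apply \eqref{cheeger} to $\mu_z$.

The Poincar\'e inequality for $\mu_z$ also says that the bilinear form
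$$ B(f,h) = \int \nabla f \cdot \nabla h \, d\mu_z - \Cov_{\mu_z}(f,h) $$
is positive semidefinite. For $h(x) = \theta \cdot x$, \eqref{cov} shows that $B(f,h) = (Q\nabla f - \nabla Qf)(z) \cdot \theta$ and $B(h,h) = \nabla^2U(z)\theta \cdot \theta$. The Cauchy--Schwarz inequality for $B$ yields
$$ |(\nabla Qf - Q\nabla f) \cdot \theta| \leq (Q|\nabla f|^2)^{1/2} (\nabla^2 U \, \theta \cdot \theta)^{1/2}. $$
Take $\theta = \nabla g(z)$ and apply H\"older's inequality.
\end{proof}

The operator $S$ allows one to integrate along short segments, with no information on the law of their interior points.

\begin{lemma}\label{short}
Let $\mu$ be regular, let $X$ and $X'$ both have law $\mu$, and put $\zeta = X - X'$. Let $u \in \cH(\rho)$ and $g \in C_b^\infty$. Almost surely on the event $\{|\zeta| \leq 1\}$,
\begin{align}
|Su(X) - Su(X')| & \leq 2|\zeta| \left( S|\nabla u|^2(X) \right)^{1/2}, \label{short-1} \\
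|Sg(X') - Sg(X) + \zeta \cdot \nabla Sg(X)| & \leq C|\zeta|^2 \left( S\|\nabla^2 g\|_{HS}^{b'}(X) \right)^{1/b'}. \label{short-2}
\end{align}
\end{lemma}

\begin{proof}
For $F \geq 0$, $|h| \leq 1$ and $r > 1$, H\"older's inequality gives
$$ SF(x+h) = \E\left[F(x+G) e^{h \cdot G - |h|^2/2}\right] \leq e^{(r'-1)/2} \left( S(F^r)(x) \right)^{1/r}. $$
For $u,g \in C_b^{\infty}$, insert this bound in Taylor's formula along the segment from $X$ to $X'$, first with $F = |\nabla u|$ and $r=2$, then with $F = \|\nabla^2 g\|_{HS}$ and $r = b'$. If $u_j \to u$ in $\cH(\rho)$, then $Su_j \to Su$ and $(S|\nabla u_j|^2)^{1/2} \to (S|\nabla u|^2)^{1/2}$ in $L^2(\mu)$. Thus \eqref{short-1} extends to $\cH(\rho)$.
\end{proof}

Long segments will be handled by an argument of Loeper \cite{Loe}, based on McCann's interpolation \cite{McC}.

\begin{lemma}\label{long}
Let $\mu = e^{-V}dx$ be log-concave, let $X$ and $X'$ both have law $\mu$, and let $B$ be an event. Then for $g \in C_b^{\infty}$,
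$$ \left| \E[(g(X) - g(X'))1_B] \right| \leq \E[|X-X'|^2 1_B]^{1/2} \, \|\nabla g\|_{L^2(\mu)}. $$
\end{lemma}

\begin{proof}
The measures $\P(X \in \cdot \, , B)$ and $\P(X' \in \cdot \, , B)$ have the same mass and have densities $f_0, f_1 \leq e^{-V}$. Let $\tau$ be the Brenier map between them, let $\tau_t = (1-t)\id + t\tau$, and let $f_t$ be the density of the image of $f_0 \, dx$ under $\tau_t$. The Jacobian equation \cite{McC} and the concavity of $\log\det$ give, for $f_0 \, dx$-almost every $x$,
$$ f_t(\tau_t(x)) \leq f_0(x)^{1-t} f_1(\tau(x))^t \leq e^{-V(\tau_t(x))}. $$
So $f_t \leq e^{-V}$. The quantity to be bounded is therefore at most
$$ \int_0^1 \!\! \int |\nabla g(\tau_t(x))| \, |\tau(x) - x| f_0(x) \, dx \, dt \leq \|\nabla g\|_{L^2(\mu)} \left( \int |\tau(x)-x|^2 f_0(x) \, dx \right)^{1/2}, $$
and the optimality of $\tau$ completes the proof.
\end{proof}

The last lemma is needed only for Theorem \ref{reverse}. It is a form of the comparison between Wasserstein distances and negative Sobolev norms due to Peyre \cite{Pey} and Ledoux \cite{Led17}.

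\begin{lemma}\label{density}
Let $\mu$ have a density, let $q > 1$, and let $f$ be a bounded probability density with respect to $\mu$. If $\psi(\mu) < \infty$, then
$$ W_q(\mu,f\mu) \leq qq' \psi(\mu) \|f-1\|_{L^q(\mu)}. $$
\end{lemma}

\begin{proof}
For a bounded Lipschitz function $g$, the Hopf--Lax function $g_t(x) = \inf_y \{ g(y) + |x-y|^q/(qt^{q-1}) \}$ is Lipschitz in $(t,x)$ and solves $\partial_t g_t = -|\nabla g_t|^{q'}/q'$ almost everywhere. Put
$$ f_t = (1-t)^q + (1-(1-t)^q)f, \qquad N = qq'\psi(\mu)\|f-1\|_q, \qquad y_t = (1-t)^{q-1}\|\nabla g_t\|_{q'}. $$
Using $f_t \geq (1-t)^q$, inequality \eqref{cheeger} and Young's inequality, we get for almost every $t \in (0,1)$,
$$ \frac{d}{dt} \int g_t f_t \, d\mu \leq -\frac{y_t^{q'}}{q'} + q(1-t)^{q-1}\int g_t (f-1) \, d\mu \leq -\frac{y_t^{q'}}{q'} + Ny_t \leq \frac{N^q}{q}. $$
Hence $\int g_1 f \, d\mu - \int g \, d\mu \leq N^q/q$. By Kantorovich duality, the supremum of the left-hand side over $g$ is $W_q^q(\mu,f\mu)/q$.
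\end{proof}

\section{Main results and proofs}\label{results}

Our main theorem says that a single map realizes all the distances $W_q$, $2 \leq q < \infty$, up to constants.

\begin{theorem}\label{main}
For every $2 \leq q < \infty$ there is a constant $C_q$, depending only on $q$, with the following property. Let $n \geq 1$, let $\mu$ be a log-concave probability measure on $\R^n$, and let $\nu$ be any probability measure on $\R^n$ with finite $q$-th moment. Then the Brenier map $T$ from $\mu$ to $\nu$ satisfies
$$ \left( \int |T(x) - x|^q \, d\mu(x) \right)^{1/q} \leq C_q \, W_q(\mu,\nu). $$
\end{theorem}

The idea is to go from $X$ to $Y = T(X)$, and to come back from $Y$ to a point $X'$ along an optimal coupling for $W_q$. Then $X$ and $X'$ have the same law. Writing $T = \id - \nabla\phi$, we have $\nabla\phi(X) = \zeta - \xi$, where $\zeta = X - X'$ and $\xi = Y - X'$, and we must bound $\zeta$ in terms of $\xi$.

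We isolate this situation in two lemmas with the following common setting. The measure $\mu$ is regular, $X$ and $X'$ have law $\mu$, $\phi \in \cH(\mu)$, and
$$ \zeta = X - X', \qquad \xi = \zeta - \nabla\phi(X). $$
The measure $\rho$ and the operators $Q,S$ are those of \eqref{QS}, and $M_t$, $\Gamma_2$ refer to $\rho$. We fix $b > 2$ and an integer $k \geq 1$, and put
$$ \Theta(t) = \min\{t^2,t^b\}, \qquad \omega = \E[\Theta(|\zeta|)] + 2^{kb/2} \, \E[\Theta(|\xi|)]. $$
We split $\zeta = \zeta_1 + \zeta_2$ and $\xi = \xi_1 + \xi_2$, where $\zeta_1 = \zeta 1_{\{|\zeta| > 1\}}$ and $\xi_1 = \xi 1_{\{|\xi| > 1\}}$. Thus
\begin{equation}\label{split}
\|\zeta_1\|_2, \ \|\xi_1\|_2 \leq \omega^{1/2}, \qquad \|\zeta_2\|_b \leq \omega^{1/b}, \qquad \|\xi_2\|_b \leq 2^{-k/2}\omega^{1/b}.
\end{equation}

The first lemma is the linear part of the argument. It uses only that $X$ and $X'$ have the same law, which makes $\zeta$ divergence-free to first order.

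\begin{lemma}\label{decomposition}
There exist $u_1,u_2 \in \cH(\rho)$ and $A_1,A_2 \in L^2(\mu)$ such that
$$ \phi = S(u_1+u_2) + A_1 + A_2 $$
and
\begin{align*}
\|\nabla u_1\|_{L^2(\rho)} & \leq C\omega^{1/2}, & \|\nabla u_2\|_{L^b(\rho)} & \leq C2^{-k/2}\omega^{1/b}, \\
\|A_1\|_{L^2(\mu)} & \leq C\omega^{1/2}, & \|A_2\|_{L^b(\mu)} & \leq Ck \, \omega^{1/b}.
\end{align*}
\end{lemma}

\begin{proof}
Lemma \ref{riesz}, applied to $\mu$, provides $\phi_2 \in \cH(\mu)$ such that
$$ \cE_\mu(\phi_2,f) = \E[(\zeta_2 - \xi_2) \cdot \nabla f(X)], \qquad f \in C_b^\infty. $$
The function $\phi_1 = \phi - \phi_2$ satisfies the same identity with $\zeta_1 - \xi_1$ in place of $\zeta_2 - \xi_2$. By that lemma and \eqref{split},
\begin{equation}\label{phi-split}
\|\nabla\phi_1\|_2 \leq C\omega^{1/2}, \qquad \|\nabla\phi_2\|_b \leq C\omega^{1/b}.
\end{equation}

We now find the equation satisfied by $Q\phi_2$. For $g \in C_b^\infty$,
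$$ \int Q\nabla\phi_2 \cdot \nabla g \, d\rho = \cE_\mu(\phi_2,Sg) = \E[(\zeta_2 - \xi_2) \cdot \nabla Sg(X)]. $$
Hence $\cE_\rho(Q\phi_2,\cdot) = \Lambda_1 + \Lambda_2 + \Lambda_3$, where
\begin{align*}
\Lambda_1(g) & = \E\left[(Sg(X) - Sg(X')) 1_{\{|\zeta| \leq 1\}}\right], \\
\Lambda_2(g) & = -\E[\xi_2 \cdot \nabla Sg(X)], \\
\Lambda_3(g) & = \E\left[(Sg(X') - Sg(X) + \zeta \cdot \nabla Sg(X)) 1_{\{|\zeta| \leq 1\}}\right] + \int (\nabla Q\phi_2 - Q\nabla\phi_2) \cdot \nabla g \, d\rho.
\end{align*}
Since $X$ and $X'$ have the same law, $\Lambda_1(g) = -\E[(Sg(X) - Sg(X'))1_{\{|\zeta| > 1\}}]$. Lemma \ref{long} and \eqref{split} give
$$ |\Lambda_1(g)| \leq \omega^{1/2}\|\nabla Sg\|_{L^2(\mu)} \leq \omega^{1/2}\|\nabla g\|_{L^2(\rho)}. $$
H\"older's inequality and \eqref{split} give
$$ |\Lambda_2(g)| \leq 2^{-k/2}\omega^{1/b}\|\nabla g\|_{L^{b'}(\rho)}. $$
For the first term of $\Lambda_3$ we use \eqref{short-2}, the bound $|\zeta_2|^2 \leq |\zeta_2|$ and H\"older's inequality. For the second we use \eqref{commutator} and \eqref{phi-split}. This yields
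$$ |\Lambda_3(g)| \leq C\omega^{1/b}\|\Gamma_2(g)^{1/2}\|_{L^{b'}(\rho)}. $$

By Lemma \ref{riesz}, applied to $\rho$, we can write $\Lambda_i = \cE_\rho(v_i,\cdot)$ for $i=1,2$, with
\begin{equation}\label{v-bounds}
\|\nabla v_1\|_2 \leq C\omega^{1/2}, \qquad \|\nabla v_2\|_b \leq C2^{-k/2}\omega^{1/b}.
\end{equation}
The function $w = Q\phi_2 - v_1 - v_2$ satisfies $\cE_\rho(w,\cdot) = \Lambda_3$, so Lemma \ref{second-order} applies to it with $N = C\omega^{1/b}$. Define
$$ u_1 = Q\phi_1 + v_1, \qquad u_2 = v_2 + M_{2^k}w. $$
The bounds on their gradients follow from \eqref{Q-bounds}, \eqref{phi-split}, \eqref{v-bounds} and Lemma \ref{second-order}. Since $Q\phi - u_1 - u_2 = w - M_{2^k}w$, we have $\phi - S(u_1+u_2) = A_1 + A_2$ with
\begin{align*}
A_1 & = (\phi_1 - SQ\phi_1) - S(I - M_1)v_1, \\
A_2 & = (\phi_2 - SQ\phi_2) + S(I - M_1)(Q\phi_2 - v_2) + S(M_1 - M_{2^k})w.
\end{align*}
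By \eqref{pseudo}, $\|(I - M_1)f\|_r \leq C\|\nabla f\|_r$ for $r \in \{2,b\}$. Together with \eqref{Q-bounds} for these two exponents, \eqref{phi-split} and \eqref{v-bounds}, this bounds $A_1$ and the first two terms of $A_2$. Lemma \ref{second-order} bounds the last term.
\end{proof}

The second lemma is the nonlinear part, and it is here that the optimality of $T$ enters.

\begin{lemma}\label{level}
Assume in addition that $|x|^2/2 - \phi(x)$ is convex, and let $\eps = 2^{-k/(2b)}$. Then
\begin{equation}\label{level-eq}
\eps^2 \, \P(|\zeta| > \eps) \leq C\omega = C\left( \E[\Theta(|\zeta|)] + \eps^{-b^2}\E[\Theta(|\xi|)] \right),
\end{equation}
where $C$ depends only on $b$.
\end{lemma}

\begin{proof}
By convexity, almost surely,
$$ \phi(X) - \phi(X') \geq \nabla\phi(X) \cdot \zeta - \frac{|\zeta|^2}{2} \geq \frac{|\zeta|^2}{2} - |\xi||\zeta|. $$
With the notation of Lemma \ref{decomposition}, put $A = A_1 + A_2$ and
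$$ J = J_1 + J_2, \qquad J_i = |\xi_i| + 2\left( S|\nabla u_i|^2(X) \right)^{1/2}. $$
Since $A = \phi - Su_1 - Su_2$, inequality \eqref{short-1} gives
\begin{equation}\label{increment}
A(X) - A(X') \geq \frac{|\zeta|^2}{2} - J|\zeta| \geq \frac{|\zeta|^2}{4} - J^2 \qquad \text{on } \{|\zeta| \leq 1\}.
\end{equation}
From \eqref{split}, Lemma \ref{decomposition} and Markov's inequality,
\begin{equation}\label{J}
\P(|\zeta| > 1) \leq \omega, \qquad \|J_1\|_2 \leq C\omega^{1/2}, \qquad \|J_2\|_b \leq C2^{-k/2}\omega^{1/b},
\end{equation}
\begin{equation}\label{A-tail}
\P(|A(X)| > t) = \P(|A(X')| > t) \leq C(k/t)^b \, \omega, \qquad 0 < t \leq 1.
\end{equation}

Let $\ell = \eps^2/32$ and $F(t) = \int_0^t 1_{\{\ell < |s| < 1\}} \, ds$. The function $F$ is nondecreasing, $1$-Lipschitz, bounded by $1$ in absolute value, and zero on $[-\ell,\ell]$. The random variable
$$ D = F(A(X)) - F(A(X')) $$
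has mean zero, so its positive and negative parts satisfy $\E[D_+] = \E[D_-]$.

We first bound $\E[D_-]$ from above. The variable $D$ vanishes outside the event $\Omega = \{|A(X)| > \ell\} \cup \{|A(X')| > \ell\}$. By \eqref{increment}, $D_- \leq J^2$ on $\{|\zeta| \leq 1\}$. Hence, by H\"older's inequality, \eqref{J} and \eqref{A-tail},
\begin{align*}
\E[D_-] & \leq 2\P(|\zeta| > 1) + 2\|J_1\|_2^2 + 2\|J_2\|_b^2 \, \P(\Omega)^{1-2/b} \\
& \leq C\omega \left( 1 + 2^{-k}(k/\ell)^{b-2} \right).
\end{align*}
By the choice of $\eps$, we have $2^{-k}(k/\ell)^{b-2} = (32k)^{b-2}2^{-2k/b} \leq C$. Thus $\E[D_-] \leq C\omega$.

To bound $\E[D_+]$ from below, consider the event
$$ B = \left\{ \eps < |\zeta| \leq 1, \quad J^2 \leq \eps^2/8, \quad |A(X)| \leq 1, \quad |A(X')| \leq 1 \right\}. $$
On $B$, \eqref{increment} gives $A(X) - A(X') \geq \eps^2/8$, and therefore $D \geq \eps^2/8 - 2\ell = \eps^2/16$. It follows that $\eps^2\P(B) \leq 16\E[D_+] \leq C\omega$. Using \eqref{J} and \eqref{A-tail} once more,
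\begin{align*}
\eps^2\P(|\zeta| > \eps) & \leq \eps^2 \left( \P(B) + \P(|\zeta| > 1) + \P(J^2 > \eps^2/8) + 2\P(|A(X)| > 1) \right) \\
& \leq C\omega \left( 1 + \eps^{2-b}2^{-kb/2} + \eps^2k^b \right).
\end{align*}
Finally, $\eps^{2-b}2^{-kb/2} = \eps^{b^2-b+2} \leq 1$ and $\eps^2k^b = k^b2^{-k/b} \leq C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $q=2$ there is nothing to prove, so let $q > 2$ and $b = q+1$. Suppose first that $\mu$ is regular. Write $T = \id - \nabla\phi$, where $|x|^2/2 - \phi(x)$ is convex and, since $\mu$ has full support, finite on $\R^n$. As $\nabla\phi \in L^2(\mu)$, the Poincar\'e inequality shows that $\phi \in \cH(\mu)$. By the gluing lemma there is a triple $(X,Y,X')$ such that $X$ has law $\mu$, $Y = T(X)$, and $(X',Y)$ is an optimal coupling for $W_q(\mu,\nu)$. With $\zeta = X - X'$,
$$ \xi = \zeta - \nabla\phi(X) = Y - X', \qquad \|\xi\|_q = W_q(\mu,\nu). $$

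For each $\lambda > 0$, the variables $X/\lambda$, $X'/\lambda$ and the function $\lambda^{-2}\phi(\lambda x)$ satisfy the hypotheses of Lemma \ref{level}. So, for every $k \geq 1$ and $\eps = 2^{-k/(2b)}$,
$$ \eps^2 \, \P(|\zeta| > \eps\lambda) \leq C\left( \E[\Theta(|\zeta|/\lambda)] + \eps^{-b^2}\E[\Theta(|\xi|/\lambda)] \right). $$
We integrate this against $q\lambda^{q-1}d\lambda$. Since $2 < q < b$,
$$ \int_0^\infty \Theta(t/\lambda) \, q\lambda^{q-1} \, d\lambda = \left( \frac{q}{q-2} + \frac{q}{b-q} \right) t^q, $$
and we obtain
$$ \eps^{2-q} \, \E[|\zeta|^q] \leq K \left( \E[|\zeta|^q] + \eps^{-b^2}\E[|\xi|^q] \right), $$
with $K$ depending only on $q$. Fix $k$, depending only on $q$, such that $\eps^{2-q} \geq 2K$. Log-concave measures have moments of all orders, so $\E[|\zeta|^q]$ is finite and can be absorbed. This leaves $\E[|\zeta|^q] \leq \eps^{-b^2}\E[|\xi|^q]$, whence
$$ \|T - \id\|_{L^q(\mu)} = \|\xi - \zeta\|_q \leq \left( 1 + \eps^{-b^2/q} \right) W_q(\mu,\nu). $$

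For a general log-concave $\mu$, the law $\mu^{(s)}$ of $X + sG$ is regular, and $W_q(\mu^{(s)},\mu) \to 0$ as $s \to 0$. By stability and uniqueness of quadratic optimal couplings \cite[Theorem 5.20]{Vil}, the optimal coupling of $\mu^{(s)}$ and $\nu$ converges weakly to the law of $(X,T(X))$. The result follows because the integral of $|x-y|^q$ is weakly lower semicontinuous.
\end{proof}

\begin{remark}
Theorem \ref{main} is a stability estimate for Brenier's polar factorization \cite{Bre}. Let $\mu$ be log-concave and $2 \leq q < \infty$. If $F \in L^q(\mu;\R^n)$ factors as $F = \nabla\Phi \circ s$, with $\Phi$ convex and $s$ preserving $\mu$, then
$$ \|\nabla\Phi - \id\|_q \leq C_q\|F - \id\|_q, \qquad \|s - \id\|_q \leq (C_q+1)\|F - \id\|_q. $$
Indeed, $\nabla\Phi$ is the Brenier map onto the law of $F$, and $\|F - s\|_q = \|\nabla\Phi - \id\|_q$.
\end{remark}

\begin{remark}
Let $\mu$ be log-concave with a density that is smooth inside its support. Take a function $f$ and a vector field $v$, both smooth with compact support in that open set, such that $\mathrm{div}(v\mu) = 0$. The flow $s_t$ of $v$ preserves $\mu$. Applying the previous remark to $F = (\id + t\nabla f) \circ s_t$ and letting $t \to 0$ gives the Helmholtz inequality
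$$ \|\nabla f\|_{L^q(\mu)} \leq C_q\|\nabla f + v\|_{L^q(\mu)}. $$
Taking $\mu$ uniform on a disc and rescaling, we see that $C_q$ is at least the norm of the Helmholtz projection on $L^q(\R^2)$. This norm tends to infinity with $q$, so the constant in Theorem \ref{main} must depend on $q$. We have not tried to optimize it.
\end{remark}

\begin{remark}\label{circle}
Some assumption on $\mu$ is necessary. For large $N$, place $z_0,\dots,z_N$ in order on a circle, going almost once around it, with $|z_{i+1} - z_i| = 1$ and $|z_N - z_0| = \sqrt N/2$. Let $\mu$ and $\nu$ be uniform on $\{z_0,\dots,z_{N-1}\}$ and $\{z_1,\dots,z_N\}$. Then $W_q \leq 1$ for every $q$, and sending $z_0$ directly to $z_N$ shows that $W_2^2 \leq 1/4$. Every matching of the two sets contains a path from $z_0$ to $z_N$. Since $|z_i - z_j|^2 \geq |i-j|$ whenever $|z_i - z_j| < \sqrt N/2$, a matching with no step of length at least $\sqrt N/2$ has quadratic cost at least $1$. Hence every optimal coupling for $W_2$, being a mixture of optimal matchings, has $\|X - Y\|_q \geq N^{1/2-1/q}/2$. By stability of optimal couplings, smoothing $\mu$ slightly gives examples with a density.
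\end{remark}

We now compare the values of the distances when both measures are log-concave. Instead of estimating the long steps of a coupling, we delete them and repair the marginals.

\begin{theorem}\label{reverse}
Let $\mu$ and $\nu$ be probability measures and let $\sigma > 0$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\mu$ and $\nu$ have densities on $\R^n$, and $\psi(\mu), \psi(\nu) \leq \sigma$.
\item[(ii)] $\mu$ and $\nu$ are log-concave on $\R^n$, and $\Cov(\mu), \Cov(\nu) \leq \sigma^2 I_n$.
\item[(iii)] $\mu$ and $\nu$ are log-concave on $\Z$, with first absolute central moments at most $\sigma - 1$.
\end{enumerate}
Then for all $1 \leq p \leq q < \infty$,
$$ W_q(\mu,\nu) \leq C \max\left\{ W_p(\mu,\nu), \, (q\sigma)^{1-p/q} \, W_p(\mu,\nu)^{p/q} \right\}, $$
where $C$ is a universal constant. In case (i) one may take $C = 12$.
\end{theorem}

\begin{proof}
We may assume that $p < q$ and that $W = W_p(\mu,\nu)$ is positive.

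(i) Let $(X,Y)$ be an optimal coupling for $W_p$. Put $R = \max\{2W, qq'\sigma\}$ and $B = \{|X - Y| \leq R\}$, so that $m = \P(B^c) \leq (W/R)^p \leq 1/2$. Let $\mu_B$ and $\nu_B$ be the laws of $X$ and $Y$ conditionally on $B$. Then
$$ W_q^q(\mu_B,\nu_B) \leq 2R^{q-p}W^p. $$
The density $f = d\mu_B/d\mu$ satisfies $0 \leq f \leq 2$ and $\int |f-1| \, d\mu \leq 2m$, hence $\|f-1\|_q^q \leq 2m$. By Lemma \ref{density},
$$ W_q^q(\mu,\mu_B) \leq 2mR^q \leq 2R^{q-p}W^p, $$
and the same bound holds for $\nu$. The triangle inequality gives $W_q(\mu,\nu) \leq 6R^{1-p/q}W^{p/q}$. To conclude, note that $(q')^{1-p/q} \leq (q')^{1/q'} \leq 2$.

(ii) By \cite[Theorem 1.1]{BKL}, the Poincar\'e constant of a log-concave measure on $\R^n$ is at most a universal multiple of the operator norm of its covariance matrix. By the Buser--Ledoux inequality \cite{Led04}, $\psi^2$ is at most a universal multiple of the Poincar\'e constant for such measures. Thus (i) applies with $C\sigma$ in place of $\sigma$.

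(iii) Let $\widetilde\mu$ and $\widetilde\nu$ be the convolutions of $\mu$ and $\nu$ with the uniform law on $[0,1)$. Let $f$ be the mass function of $\mu$ and let $k_0$ be a mode. By Markov's inequality, half of the mass of $\mu$ lies on at most $4\sigma$ integers, so $f(k_0) \geq 1/(8\sigma)$. For $k \geq k_0$ in the support, log-concavity gives
$$ \sum_{j \geq 0} \frac{f(k+j)}{f(k)} \leq \sum_{j \geq 0} \frac{f(k_0+j)}{f(k_0)} \leq 8\sigma, $$
and a symmetric bound holds for $k \leq k_0$. The distribution function $F$ of $\widetilde\mu$ therefore satisfies $\min\{F,1-F\} \leq 8\sigma F'$ almost everywhere. If $x_0$ is a median of $\widetilde\mu$, then
$$ \int |g - g(x_0)| \, d\widetilde\mu \leq \int |g'| \min\{F,1-F\} \, dx \leq 8\sigma \int |g'| \, d\widetilde\mu. $$
So $\psi(\widetilde\mu) \leq 8\sigma$, and likewise $\psi(\widetilde\nu) \leq 8\sigma$.

Let $(\widetilde X,\widetilde Y)$ be the monotone coupling of $\widetilde\mu$ and $\widetilde\nu$. The integer parts $X$ and $Y$ form the monotone coupling of $\mu$ and $\nu$. Both couplings are optimal for every order. Since $|X-Y| \leq |\widetilde X - \widetilde Y| + 1_{\{X \neq Y\}}$ and $\P(X \neq Y) \leq \E[|X-Y|^p] = W^p$,
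$$ W_q(\mu,\nu) \leq W_q(\widetilde\mu,\widetilde\nu) + W^{p/q}. $$
Now apply (i) to $\widetilde\mu$ and $\widetilde\nu$, and use $W_p(\widetilde\mu,\widetilde\nu) \leq W$ and $q\sigma \geq 1$.
\end{proof}

\begin{remark}
The power $p/q$ cannot be improved. On $\Z$, let $\mu = \delta_0$ and let $\nu$ give masses $\theta/2$, $1-\theta$, $\theta/2$ to $-1,0,1$, with $0 < \theta \leq 1/2$. Both measures are centered and log-concave, and $W_r^r(\mu,\nu) = \theta$ for all $r$.

On $\R$, the dependence on $q$ is optimal as well. For $a \geq 0$, let $\mu_a$ and $\nu_a$ have densities proportional to
$$ e^{-x-(x-a)_+}1_{[0,\infty)}(x) \qquad \text{and} \qquad e^{-x}1_{[0,a+\log 2]}(x). $$
They are log-concave with variance at most $4$, they agree on $[0,a]$, and both give mass $\theta = e^{-a}/(2-e^{-a})$ to $(a,\infty)$. The monotone coupling shows that $W_r(\mu_a,\nu_a) = \theta^{1/r}W_r(\mu_0,\nu_0)$. As $\mu_0$ is exponential and $\nu_0$ is compactly supported, this lies between two universal multiples of $r\theta^{1/r}$. So for this family, with $\sigma = 2$, the two sides in Theorem \ref{reverse} agree up to a universal factor, for all $p \leq q$ and all $\theta \in (0,1]$.
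\end{remark}

\begin{remark}
The two theorems together reverse the whole chain \eqref{trivial}. For isotropic log-concave measures on $\R^n$ and $2 \leq q < \infty$, the Brenier map satisfies
$$ \int |T(x)-x|^q \, d\mu(x) \leq C_q' \max\left\{ W_1(\mu,\nu), \, W_1(\mu,\nu)^q \right\}, $$
with $C_q'$ depending only on $q$.
\end{remark}

\end{document}
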